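# The Limits of Single-Letter Characterization: The Capacity of the "Dirty" Multiple Access Channel over Binary Vectors Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Philosof and Zamir showed that linear binning beats the best known single-letter region of the noiseless binary "doubly-dirty" multiple access channel (MAC). One may hope that a better formula, built on linear codes, would cover additive channels with noise. We show that no computable formula does. Our channel has two users and adds binary vectors modulo two. Each transmitter knows one of two independent uniform interferences and may write on a prescribed set of coordinates. The noise is independent and memoryless, with rational probabilities. We prove that no algorithm, given the vector length, the two coordinate sets and the noise distribution, approximates the sum capacity to within any fixed number of bits. The main step is an exact capacity theorem for a family of channels with erasure-type noise whose pattern is known to the receiver. Using the polynomial Freiman–Ruzsa theorem, we show that on this family it is optimal to bin with a linear code that repeats each bit twice. The choice of which positions to pair then encodes the undecidable subgroup tests of Bowen, Chapman, Lubotzky and Vidick.

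**Index terms:** Multi-user information theory, dirty paper coding, linear binning, single-letter characterization, computability, Marton's conjecture.

## I. Introduction

Consider the memoryless additive channel
$$Y=X_1+X_2+S_1+S_2+Z, \tag{1}$$
in which all variables belong to $\mathbb F_2^{\ell}$. The interferences $S_1,S_2$ are uniform, the noise $Z$ has an arbitrary distribution, and the three are independent. User $i$ knows the sequence $S_i^n$ non-causally, and its input must vanish outside a given set of coordinates $\Omega_i\subseteq\{1,\dots,\ell\}$. Equivalently, it has zero budget for Hamming weight outside $\Omega_i$. The users send independent messages, and the average error probability must vanish. We call a channel *rational* if all its probabilities are rational.

This is an instance of the doubly-dirty MAC of Philosof and Zamir [1, Fig. 1]. They solved the noiseless scalar case with Hamming weight constraints, and left the general additive channel open. Their solution showed that the two-user extension [3] of Gel'fand–Pinsker binning [2] loses rate to linear codes, as happens in the Körner–Marton problem [4]. Structured schemes were later developed for Gaussian noise [5], and Padakandla and Pradhan [6] obtained larger single-letter regions from coset and group codes.

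The question behind [1] is whether *some* single-letter characterization exists. Following Csiszár and Körner [7], it interprets this term through computability: there should be an efficient algorithm that approximates the rate region. The channel (1) seems a favorable case. It is linear, and its interference is uniform. If a single encoder knew both interferences, the Gel'fand–Pinsker formula would give its capacity.

We show that the answer is negative, even without the efficiency requirement. For every constant $B$, no algorithm approximates the sum capacity of all rational channels (1) to within $B$ bits (Theorem 3). The length $\ell$ is part of the input. Thus every computable inner or outer bound is arbitrarily far from capacity on some channel of this form.

The reason is not a weakness of linear codes. We first find the exact capacity region of a family of noisy channels whose noise pattern is known to the receiver, and show that very simple linear binning is optimal (Theorem 1). What cannot be computed is how well the best such code performs.

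Undecidability is known for other communication problems. Li [8] proved it for network coding, and recent preprints prove uncomputability for Gaussian networks [9] and for quantum capacity [10]. The difficulty in (1) is that the topology and the channel operation are fixed, and the two encoders observe independent data. The whole computation has to be placed in the noise distribution, which neither encoder can influence.

We use two deep results as black boxes. One is Marton's polynomial Freiman–Ruzsa conjecture, proved by Gowers, Green, Manners and Tao [11] and applied earlier to Reed–Muller codes in [12]. The other is the undecidability of subgroup tests [13], [14], which builds on $\mathrm{MIP}^*=\mathrm{RE}$ [15].

Section II proves the exact capacity theorem. Section III shows that the resulting capacity is uncomputable. Section IV removes the receiver's knowledge of the noise pattern. Two technical lemmas are proved in the appendices. Logarithms are binary, ranks are over $\mathbb F_2$, and $[n]=\{1,\dots,n\}$.

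## II. The Capacity Region of the Erasure Doubly-Dirty MAC

For now we give the receiver finite-valued side information $\Phi$ about the noise. The pairs $(Z,\Phi)$ are i.i.d. and independent of the interferences. A constant $\Phi$ gives (1). We omit the superscript $n$ on blocks.

Call a pair of blocks $(T_1,T_2)$ *admissible* if $T_i=S_i+f_i(S_i)$, where $f_i$ maps interference blocks to permitted input blocks of user $i$.

**Lemma 1.** *The capacity region is the triangle $R_1+R_2\le C$, where*
$$C=\ell-\inf\frac1n H(T_1+T_2+Z\mid\Phi), \tag{2}$$
*and the infimum is over all $n$ and all admissible pairs.*

*Proof.* ***The converse part:*** By Fano's inequality,
$$n(R_1+R_2)\le n\ell-H(Y\mid\Phi,W_1,W_2)+o(n).$$
For fixed values of the messages $W_1,W_2$, the pair $(S_1+X_1,S_2+X_2)$ is admissible.

***The direct part:*** To send a block $v_i$, user $i$ transmits $f_i(S_i+v_i)$. The output is $v_1+v_2$ plus a noise which, jointly with $\Phi$, is distributed as $T_1+T_2+Z$. Either user can achieve the capacity of this additive channel while the other keeps its block at zero. Time sharing gives the triangle. ∎

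Now let $\ell=2m$, and call the coordinates *ports*. There are $m$ *left* ports and $m$ *right* ports. User 1 writes only on the right ports, and user 2 only on the left ports.

**Definition 1.** Let $\epsilon_0$ be the absolute constant fixed in the proof of Theorem 1. In an *erasure doubly-dirty MAC*, $\Phi$ is a random list of linear forms on $\mathbb F_2^{2m}$ with two independent parts:

- each of the $2m$ coordinate forms, included independently with probability $1/2$;
- an arbitrary finite-valued random list $\Psi$, which is empty with probability at least $1-\epsilon_0$.

Given $\Phi$, the noise $Z$ is uniform on the common kernel of these forms.

The receiver therefore learns exactly the values $\Phi(T)$ of the listed forms at $T=T_1+T_2$. With $\rho=E\operatorname{rank}\Phi$ for a single letter, (2) becomes
$$C=\rho-\inf\frac1nH(\Phi(T)\mid\Phi). \tag{3}$$

A block of length $n$ has $N=nm$ ports on each side. We write it as $(a,b)$ with $a,b\in\mathbb F_2^N$. A *matching* is a bijection $\pi$ from the left ports of the block to its right ports. It defines the linear code
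$$V_\pi=\{(a,b): b_{\pi(i)}=a_i\text{ for all }i\}.$$
Let $r(\pi)$ be the expected rank of the restriction to $V_\pi$ of all the forms listed in the block.

**Theorem 1.** *The capacity region of every erasure doubly-dirty MAC is*
$$R_1+R_2\le \rho-\inf_{n,\pi}\frac{r(\pi)}n. \tag{4}$$
*It is approached by binning with the cosets of the codes $V_\pi$.*

The converse uses two stability results. It is essential that both have *linear* error terms. For independent random vectors, let $d[X;X']=H(X+X')-\frac12H(X)-\frac12H(X')$. Let $U_V$ be uniform on the subspace $V$ and independent of everything else.

**Lemma 2** ([11, Theorem 1.8]). *For independent random vectors $T_1,T_2$ in a finite-dimensional space over $\mathbb F_2$, there is a subspace $V$ with*
$$d[T_1;U_V]+d[T_2;U_V]\le 11\,d[T_1;T_2].$$

Write $L[B,A]$ for the submatrix of $L$ with rows $B$ and columns $A$.

**Lemma 3.** *Let $L$ be an invertible $N\times N$ matrix over $\mathbb F_2$, and let $A,B$ be independent uniform subsets of $[N]$. If $E\operatorname{rank}L[B,A]\le N/4+\delta$, then $\operatorname{rank}(L-\Pi)\le c_0\delta$ for some permutation matrix $\Pi$, where $c_0$ is an absolute constant.*

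Lemma 3 is proved in Appendix I.

*Proof of Theorem 1.* ***The converse part:*** Fix an admissible pair and let $T=T_1+T_2=(a,b)$. The left half of $T_1$ is uniform, as is the right half of $T_2$, and $T_1,T_2$ are independent. Hence $a$ is uniform, $b$ is uniform, and
$$N\le H(T_i)\le H(T),\qquad i=1,2.$$

Let $A$ and $B$ be the sets of left and right ports listed in the first part of $\Phi$. Below, entropies are computed for fixed $A,B,\Psi$, and $E$ averages over these. The constants in $O(\cdot)$ are absolute. Define
$$\Delta=E\,H(a_A,b_B)-\tfrac34N.$$

*Step 1: the sum has small entropy.* For any variable $U$ independent of $A$, the chain rule gives the Han–Shearer inequality $E_AH(a_A|U)\ge\frac12H(a|U)$. The same holds for $b_B$. Using both,
$$E\,H(a_A,b_B)\ \ge\ \tfrac12E\,H(b_B)+\tfrac12E\,H(a,b_B)\ \ge\ \tfrac34N+\tfrac14H(b|a).$$
Thus $\Delta\ge0$ and $H(T)\le N+4\Delta$. In particular, $d[T_1;T_2]\le4\Delta$.

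*Step 2: the code is nearly linear.* Take $V$ from Lemma 2. We have
$$d[T_i;U_V]=H(T_i\bmod V)+\tfrac12\big(\dim V-H(T_i)\big).$$
Since $H(T_i)\le H(T_i\bmod V)+\dim V$, this is at least $\frac12H(T_i\bmod V)$. It is also at least $\frac12(\dim V-H(T_i))$. Therefore
$$H(T\bmod V)=O(\Delta),\qquad \dim V\le N+O(\Delta).$$

Because $H(a)=H(b)=N$, the left and right projections of $V$ both have rank at least $N-O(\Delta)$. Their kernels thus have dimension $O(\Delta)$. Let $V'$ be a complement in $V$ of the sum of the two kernels. Both projections are injective on $V'$, so $V'$ lies in the graph $V_L=\{(a,La)\}$ of some invertible matrix $L$. As $V'$ has codimension $O(\Delta)$ in $V$,
$$H(T\bmod V_L)=O(\Delta).$$

*Step 3: the code is nearly a matching.* The ports in $A$ and $B$ have rank $s=|A|+\operatorname{rank}L[B,A^c]$ on $V_L$. Given their values and $T\bmod V_L$, the vector $T$ lies in an affine space of dimension $N-s$. Hence
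$$N\le H(T)\le H(a_A,b_B)+O(\Delta)+N-s.$$
Averaging gives $E\operatorname{rank}L[B,A^c]\le N/4+O(\Delta)$. By Lemma 3, there is a matching $\pi$ such that $V_L\cap V_\pi$ has codimension $O(\Delta)$ in $V_L$. So $\Theta=T\bmod V_\pi$ satisfies
$$H(\Theta)\le c_1\Delta \tag{5}$$
for an absolute constant $c_1>0$. We fix a positive rational $\epsilon_0\le\min\{1/10,\,1/(2c_1)\}$.

*Step 4: departing from the matching does not pay.* Given $\Theta$, every linear form of $T$ is a linear form of $a$ plus a constant. For a list $F$ of forms of $a$, define the deficiency
$$D(F)=\operatorname{rank}F-H(F(a)\mid\Theta).$$
It is nonnegative and does not decrease when the span of $F$ grows. We identify a subset of $[N]$ with its coordinate forms. By (5), $D([N])\le c_1\Delta$.

Let $I$ be the set of $i$ with $i\in A$ or $\pi(i)\in B$, so that $E|I|=\frac34N$. Let $I'$ be the set of $i$ such that port $i$ or port $\pi(i)$ belongs to a letter with nonempty $\Psi$. Then $I'$ is independent of $I$, and $\Pr(i\in I')\le2\epsilon_0$. By the chain rule,
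$$D(I\cup I')-D(I)\le\sum_{i\in I'\setminus I}\big[1-H(a_i\mid\Theta,a_I,a_1,\dots,a_{i-1})\big].$$
The brackets are nonnegative and do not depend on $I'$. Their sum over all $i\notin I$ is $D([N])-D(I)$. Thus
$$E\big[D(I\cup I')-D(I)\big]\le2\epsilon_0c_1\Delta\le\Delta. \tag{6}$$

We conclude that
$$
\begin{align}
E\,H(\Phi(T))&=\tfrac34N+\Delta+E\,H(\Psi(T)\mid a_A,b_B)\notag\\
&\ge\tfrac34N+\Delta+E\,H(\Psi(T)\mid a_I,\Theta)\tag{7}\\
&=r(\pi)+\Delta-E\big[D(\Phi)-D(I)\big]\tag{8}\\
&\ge r(\pi),\tag{9}
\end{align}
$$
where (7) holds because $(a_I,\Theta)$ determines $(a_A,b_B)$; (8) uses the definitions of $D$ and $r(\pi)$; and (9) follows from (6), since every listed form is supported on $I\cup I'$. Together with (3), this proves the converse.

***The direct part:*** User 1 can bring $T_1$ into $V_\pi$ by writing on the right ports. User 2 can bring $T_2$ into $V_\pi$ by writing on the left ports. Then $T$ is uniform on $V_\pi$, and $H(\Phi(T)|\Phi)=r(\pi)$. With these maps, the scheme of Lemma 1 uses the cosets of $V_\pi$ as bins. ∎

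If $\Psi$ is always empty, all matchings are equally good and $C=m/4$. A rare $\Psi$ breaks this tie, but by Theorem 1 it cannot make any other kind of code better. A matching gains rate whenever forms observed at different times become linearly dependent on $V_\pi$. The noise distribution can therefore reward chosen configurations in the matching.

## III. Uncomputability of the Capacity Region

A *subgroup test* [13] consists of a finite set of generators, finitely many challenges $(K_i,D_i)$, and a rational distribution $\mu$ on the challenges. Each $K_i$ is a finite set of words in the free group, and $D_i$ maps subsets of $K_i$ to $\{0,1\}$. The *sofic value* of the test is
$$\mathrm{val}=\sup_{n,\sigma}\ \frac1n\sum_{t\in[n]}\sum_i\mu(i)\,D_i\big(\{w\in K_i:\sigma(w)t=t\}\big),$$
where $\sigma$ ranges over all actions of the free group on $[n]$.

**Lemma 4** ([13, Theorems 7.3 and 7.4], [14, Theorem 1.1]). *No algorithm, given a subgroup test and a rational $\theta>0$, always returns its sofic value to within $\theta$.*

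We first restate this as a counting problem.

**Definition 2.** A *gadget* is a connected directed multigraph without loops, whose edges carry distinct labels and some of whose vertices are *marked*. Suppose a permutation $p_c$ of $[n]$ is given for each label $c$. A *copy* of the gadget is a map $u\mapsto t_u$ from its vertices to $[n]$ such that

- $p_c(t_u)=t_v$ for every edge $u\to v$ with label $c$;
- distinct marked vertices have distinct images.

For a finite list $\mathcal G$ of gadgets, which may share labels and may be repeated, let $\beta(\mathcal G)$ be the supremum over $n$ and $(p_c)$ of the total number of copies divided by $n$.

By connectedness, the image of any one vertex determines the copy.

**Lemma 5.** *From a subgroup test one can compute a list $\mathcal G$ and positive integers $M,J$ with $\beta(\mathcal G)=M(J+\mathrm{val})$.*

*Proof.* Let $\mathcal W$ be a ball of positive radius in the free group that contains every $K_i$, and let $e$ be the empty word. Put $J=|\mathcal W|-1$, and let $M$ be a common denominator of $\mu$. We use one label for each $w\in\mathcal W$, and a separate label $\bar g$ for each generator $g$. The permutations $p_{\bar g}$ define an action $\sigma$.

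Write each reduced word in $\mathcal W\setminus\{e\}$ as $xw$, with first letter $x$. Form a *triangle* with no marked vertices. It has an edge $1\to2$ labeled $w$ and an edge $1\to3$ labeled $xw$. Its third edge is labeled $\bar g$, and goes $2\to3$ if $x=g$ and $3\to2$ if $x=g^{-1}$. It has a copy with vertex 1 at $t$ exactly when
$$p_{xw}(t)=\sigma(x)\,p_w(t). \tag{10}$$
Include each of the $J$ triangles $M$ times.

For each partition $P$ of $\mathcal W$, form a *star* with center 1 and one marked leaf for each block of $P$. For every $w$, draw an edge labeled $w$ from the center to the block containing $w$. This star has a copy centered at $t$ exactly when the level sets of $w\mapsto p_w(t)$ form $P$. Include it $Mv(P)$ times, where
$$v(P)=\sum_i\mu(i)\,D_i\big(\{w\in K_i: w\text{ lies in the block of }e\}\big).$$

Count the copies with vertex 1 at $t$. If (10) fails for some triangle, there are at most $M(J-1)+M=MJ$. Otherwise $p_w(t)=\sigma(w)p_e(t)$ for all $w$, and the count is $MJ$ plus $M$ times the acceptance probability at the point $p_e(t)$. Since $p_e$ is a permutation, $\beta\le M(J+\mathrm{val})$. Choosing $p_w=\sigma(w)$ gives the reverse inequality. ∎

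**Lemma 6.** *From $\mathcal G$ and a rational $\theta>0$, one can compute a rational erasure doubly-dirty MAC and rationals $R_0$ and $\lambda>0$ such that*
$$|C-R_0-\lambda\beta(\mathcal G)|\le\lambda\theta.$$

The proof is in Appendix II. It assigns a linear form to each vertex of each gadget, so that the forms along a copy sum to zero on $V_\pi$.

The *$s$-fold extension* of a channel treats $s$ uses as one. It is again an additive doubly-dirty MAC, with sum capacity $sC$.

**Theorem 2.** *For every integer $B\ge1$, no algorithm approximates to within $B$ bits the sum capacity of all extensions of rational erasure doubly-dirty MACs.*

*Proof.* Given a test and $\theta$, apply Lemmas 5 and 6 and take $s\ge B/(\lambda\theta)$. An estimate of $sC$ to within $B$ gives $\beta(\mathcal G)$ to within $2\theta$, and hence the sofic value to within $2\theta$. This contradicts Lemma 4. ∎

## IV. The Doubly-Dirty MAC without Side Information at the Receiver

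We could append $\Phi$ to the output, on coordinates that neither the inputs nor the interferences reach. To keep the interference uniform on the whole alphabet, as in (1), we instead encode $\Phi$ in a way that the encoders cannot profitably hide.

**Lemma 7.** *Given a rational channel with side information and sum capacity $C$, and a rational $\eta>0$, one can compute a rational channel of the form (1) with sum capacity $C'$, and a real number $\kappa$ to any precision, such that*
$$C+\kappa\le C'\le C+\kappa+\eta.$$

*Proof.* Suppose $\Phi$ takes $F$ values. Append to each letter $F$ groups of $s$ coordinates, one group for each value. On the new coordinates both interferences are uniform and both users may write freely. The new noise $Z'$ is uniform on group $\Phi$, zero on the other groups, and independent of $Z$ given $\Phi$. The receiver is no longer given $\Phi$.

Let $h$ and $h'$ be the infima in (2) for the old and new channels. Let $H_\Phi$ be the entropy of one letter of $\Phi$. The users can cancel their interference on the new coordinates, so
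$$h'\le h+s+H_\Phi. \tag{11}$$

For the reverse bound, take an admissible pair of the new channel. Write its sum as $(T,T')$, and put $Y'=T'+Z'$ and $\tilde Y=(T+Z,Y')$. Then
$$
\begin{align}
H(\tilde Y)&=H(\tilde Y\mid\Phi)+nH_\Phi-H(\Phi\mid\tilde Y)\notag\\
&\ge n(h+s+H_\Phi)-H(\Phi\mid\tilde Y).\tag{12}
\end{align}
$$
Here $H(T+Z|\Phi)\ge nh$, because the old coordinates form an admissible pair once the interference on the new ones is fixed. Also, $Z'$ has entropy $ns$ given $(T,T',Z,\Phi)$.

Put $c=\ell+\log F$. In view of (11), we need only consider pairs with $H(\tilde Y)\le n(s+c)$. We show that for these, $\Phi$ can nearly be decoded.

Condition on the past $Y'^{\,t-1}$. Then $T'_t$ is still independent of $(\Phi_t,Z'_t)$. Let $\xi_{t,\phi}$ be $T'_t$ with group $\phi$ deleted. We have
$$H(Y'_t\mid Y'^{\,t-1},\Phi_t)=s+H(\xi_{t,\Phi_t}\mid Y'^{\,t-1},\Phi_t).$$
By the chain rule, the last term averages at most $c$ over $t$.

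Call a value of $\xi_{t,\phi}$ *likely* if its probability given the past is at least $2^{-s/2}$. Estimate $\Phi_t$ by any $\phi$ for which $Y'_t$, with group $\phi$ deleted, is likely. By Markov's inequality, the true value fails this test with average probability at most $2c/s$. A given wrong value passes with probability at most $2^{-s/2}$. Indeed, there are at most $2^{s/2}$ likely values, and the retained coordinates contain $s$ fresh uniform bits.

The average error probability is thus at most $e_s=2c/s+F2^{-s/2}$. When $e_s\le1/2$, Fano's inequality gives
$$H(\Phi\mid\tilde Y)\le n\big(H_b(e_s)+e_s\log F\big),$$
where $H_b$ is the binary entropy function. Choose $s$ so that this is at most $n\eta$. The lemma follows from (11) and (12), with $\kappa=(F-1)s-H_\Phi$. ∎

Theorem 2 and Lemma 7, with $\eta=1$, give our main result.

**Theorem 3.** *For every constant $B$, no algorithm, given $\ell$, $\Omega_1$, $\Omega_2$ and a rational distribution of $Z$, always returns the sum capacity of (1) to within $B$ bits.*

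**Corollary 1.** *Consider the class of rational channels (1).*

1. *Every algorithmically computable inner or outer bound on the sum capacity has an unbounded gap from it over this class.*
2. *No algorithm generates, for each channel, a sequence of upper bounds whose infimum is within a fixed number of bits of the sum capacity.*

*Proof.* The first claim restates Theorem 3. For the second, (2) provides a computable sequence of lower bounds whose supremum is $C$, since there are finitely many admissible pairs for each $n$. Running both sequences until they are close would contradict Theorem 3. ∎

The first claim covers every bound that optimizes finitely many information quantities over auxiliary variables with computable cardinality bounds, under constraints such as product forms and Markov chains that can be parametrized effectively. It makes no difference whether the bound comes from random, linear or group codes. It also covers $k$-letter versions of such bounds, with $k$ any computable function of the channel.

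## V. Summary

The gap found in [1] between capacity and the best known single-letter region cannot be closed, over the additive channels (1), by any computable formula. On the erasure family, the converse is exact and identifies a class of optimal linear codes. Even there the capacity cannot be computed, because it requires optimizing a pairing of positions across arbitrarily long blocks.

The result concerns a class of channels with unbounded vector length. It does not exhibit one fixed channel whose capacity is a non-computable number, and it makes no claim about the Gaussian doubly-dirty MAC.

## Appendix I: Proof of Lemma 3

We use the following fact twice. For any matrix $K$, with independent uniform sets $B$ of rows and $A$ of columns,
$$E\operatorname{rank}K[B,A]\ge\tfrac14\operatorname{rank}K. \tag{13}$$
Indeed, sampling the columns keeps half of a column basis on average, and the same then applies to the rows.

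We identify subsets of $[N]$ with binary vectors. In this appendix $D_u$ is the diagonal matrix with diagonal $u$, and all implied constants are absolute. Step 2 uses the linearity test [16], [17] and the multiplication test for the long code [18]. Step 3 is related to bounds on average cut-rank [19].

*Step 1: conjugation by $L$ nearly preserves diagonal matrices.* For each $B$, put
$$\delta_B=E_A\operatorname{rank}L[B,A]-|B|/2,$$
so that $E\delta_B\le\delta$. Row-reduce the rows of $L$ in $B$ to systematic form $[\,\mathrm{Id}\mid K\,]$. Let $\psi=\psi(B)$ be the set of pivot columns, and index the reduced rows by $\psi$. Then $|\psi|=|B|$ and
$$\operatorname{rank}L[B,A]=|A\cap\psi|+\operatorname{rank}K[\psi\setminus A,\,A\setminus\psi].$$
By (13), $\operatorname{rank}L[B,\psi^c]=\operatorname{rank}K\le4\delta_B$.

Let $\psi'=\psi(B^c)$. Since $|\psi|+|\psi'|=N$ and the columns of $L$ are independent,
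$$|\psi\cap\psi'|=|(\psi\cup\psi')^c|\le4(\delta_B+\delta_{B^c}).$$
Also, $\operatorname{rank}L[B^c,\psi]\le4\delta_{B^c}+|\psi\cap\psi'|$. The only nonzero blocks of $D_BL-LD_\psi$ are $L[B,\psi^c]$ and $L[B^c,\psi]$. Hence, for uniform $u$,
$$E\operatorname{rank}\big(L^{-1}D_uL-D_{\psi(u)}\big)\le16\delta. \tag{14}$$

*Step 2: the map $\psi$ is nearly a permutation of coordinates.* The map $u\mapsto L^{-1}D_uL$ preserves sums and coordinatewise products. The rank of a diagonal matrix is the Hamming weight $w_H$ of its diagonal. For independent uniform $u,v,z$, it follows from (14) that
$$
\begin{aligned}
E\,w_H\big(\psi(u)+\psi(v)+\psi(u+v)\big)&\le48\delta,\\
E\,w_H\big(\psi(u)\psi(v)+\psi(uv+z)+\psi(z)\big)&\le64\delta.
\end{aligned}
$$
Let $e_i$ and $e_i'$ be the contributions of coordinate $i$ to these two expectations.

For $f=(-1)^{\psi_i}$, Fourier expansion and Parseval's identity give
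$$1-2e_i=\sum_J\hat f(J)^3\le\max_J\hat f(J).$$
So $\psi_i$ differs from some linear function $\lambda_i(u)=\sum_{j\in J_i}u_j$ with probability at most $e_i$.

If $|J_i|\ge2$, then $\lambda_i(u)\lambda_i(v)+\lambda_i(uv)$ is a nonzero bilinear form. It equals 1 with probability at least $1/4$, which forces $e_i'+4e_i\ge1/4$. There are therefore only $O(\delta)$ such indices. Replace their sets $J_i$ by the empty set. Then (14) gives
$$E\operatorname{rank}\big(D_uL-LD_{\lambda(u)}\big)=O(\delta). \tag{15}$$

Let $U$ be the set of indices that belong to no $J_i$. Adding the indicator of $U$ to $u$ leaves $\lambda(u)$ unchanged, and changes $D_uL$ by a matrix of rank $|U|$. So (15) implies $|U|=O(\delta)$.

For each $j\notin U$, choose one $i$ with $J_i=\{j\}$ and set $\pi(i)=j$. Extend $\pi$ to a permutation, and let $\Pi$ be the matrix sending the $i$th basis vector to the $\pi(i)$th. Then $D_{\lambda(u)}$ and $\Pi^{-1}D_u\Pi$ differ in at most $|U|$ entries. With $G=L\Pi^{-1}$, we obtain
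$$E\operatorname{rank}(D_uG-GD_u)=O(\delta). \tag{16}$$

*Step 3: the matrix $G$ is nearly the identity.* Let $G[I,J]$ be a largest nonsingular square submatrix with $I\cap J=\emptyset$, and let $q$ be its size. Its part $G[I\cap u,\,J\setminus u]$ is a submatrix of $D_uG-GD_u$. By (13) and (16), $q=O(\delta)$.

The Schur complement
$$G'=G-G[[N],J]\;G[I,J]^{-1}\,G[I,[N]]$$
vanishes on the rows $I$ and on the columns $J$. Moreover, $G'_{ij}=0$ for distinct $i,j\notin I\cup J$, since otherwise we could add $i$ to $I$ and $j$ to $J$. Thus $G'$ is diagonal apart from the rows $J$ and the columns $I$.

It follows that $G$ is within rank $3q$ of a diagonal matrix. As $G$ is invertible, that diagonal has at most $3q$ zeros. Therefore
$$\operatorname{rank}(L-\Pi)=\operatorname{rank}(G-\mathrm{Id})\le6q=O(\delta).\qquad∎$$

## Appendix II: Proof of Lemma 6

*Step 1: padding the gadgets.* Let $d\ge2$ be at least the number of vertices of every gadget. Add unmarked vertices until each gadget in the list has vertices $1,\dots,d$, with vertex 1 an original one. Then add the path $1\to2\to\dots\to d$, using *private* labels that appear nowhere else in the list.

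This does not change $\beta$. Distinct copies of a padded gadget restrict to distinct copies of the original. Conversely, extend each original copy by sending the new vertices to $t_1$. Any one $t_u$ determines the copy, so the correspondence $t_u\mapsto t_{u+1}$ is a partial injection. Extend it to a permutation and assign it to the corresponding private label.

Let $\mathcal L$ be the set of all labels, and put $Q=d|\mathcal G|$. Below, $k$ is a large integer. The implied constants, and the thresholds for "large $k$", are computable from $\mathcal G$.

*Step 2: the channel.* Let $m=k|\mathcal L|$. Each letter has one left port and one right port of each *type* $(c,j)\in\mathcal L\times[k]$. Number the types $\tau=1,\dots,m$. The list $\Psi$ has two independent parts.

The first part reveals each port of type $\tau$, independently, with probability $\tau\epsilon_0/(4m^2)$. Taking the fair erasures into account, such a port stays hidden with probability
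$$h_\tau=\tfrac12\Big(1-\frac{\tau\epsilon_0}{4m^2}\Big).$$

The second part consists of *test forms*. To vertex $u$ of gadget $g$ we assign the form
$$F_{g,u}=\sum_{j=1}^k\Big(\sum_{c\text{ leaving }u}a_{c,j}+\sum_{c\text{ entering }u}b_{c,j}\Big),$$
where $c$ runs over the labels of the edges of $g$. Each of these $Q$ forms is listed, or *active*, with probability $\varepsilon=k^{-d-5}$. Within a letter, the forms of the marked vertices of one gadget are mutually exclusive. All other activations are independent.

For large $k$ we have $\Pr(\Psi\ne\emptyset)\le\epsilon_0/2+Q\varepsilon\le\epsilon_0$, so Theorem 1 applies.

A matching $\pi$ has $N$ *variables*, one for each matched pair of ports. A variable is *hidden* if both its ports are hidden, and *revealed* otherwise. Let $\mathsf M$ be the matrix whose rows are the active test forms in the block, restricted to the hidden variables. Then
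$$r(\pi)=n\sum_\tau(1-h_\tau^2)+\frac12\sum_{\text{pairs}}(h_\tau-h_{\tau'})^2+E\operatorname{rank}\mathsf M, \tag{17}$$
where $\tau,\tau'$ are the types of the two ports of a pair. The first two terms are the expected number of revealed variables.

*Step 3: we may assume that $\pi$ preserves types.* Suppose $q$ pairs join different types. Rematch their ports so as to preserve types. The middle term of (17) falls by at least $q\epsilon_0^2/(128m^4)$.

Each new variable raises the rank of $\mathsf M$ by at most one, and only if a test form is active at one of its two letters. So the last term rises by at most $2Q\varepsilon q$. For large $k$, the rematching does not increase $r(\pi)$.

A type-preserving matching is a family of permutations $p_{c,j}$ of $[n]$. The left port $(c,j)$ at time $t$ is paired with the right port $(c,j)$ at time $p_{c,j}(t)$. The variables are revealed independently, each with probability $1-h_\tau^2\le4/5$.

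Let $\nu$ be the dimension of the space of linear dependencies among the rows of $\mathsf M$. The expected number of rows is $nQ\varepsilon$. By (4) and (17),
$$C=R_0+\sup\frac{E\nu}{n},\qquad R_0=\rho-\sum_\tau(1-h_\tau^2)-Q\varepsilon, \tag{18}$$
where the supremum is over $n$ and type-preserving matchings.

*Step 4: lower bound.* Take $p_{c,j}=p_c$ for all $j$. The $d$ forms along a copy sum to zero on $V_\pi$, and they are all active with probability $\varepsilon^d$. Different copies use disjoint sets of rows. Hence
$$\sup E\nu/n\ge\varepsilon^d\beta(\mathcal G). \tag{19}$$

*Step 5: upper bound.* There are $nQ$ potential rows, indexed by triples $(t,g,u)$. Call two of them *adjacent* if their forms share a variable, hidden or not. Each has $O(k)$ neighbors. So for $s\le d+1$ there are $O(nk^{s-1})$ connected sets of $s$ potential rows. Any $s$ rows are simultaneously active with probability at most $\varepsilon^s$.

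Delete two kinds of active rows:

- those in a connected component of more than $d$ active rows, whose expected number is $O(nk^d\varepsilon^{d+1})$;
- those for which all $k$ variables belonging to one of the row's labels are revealed, whose expected number is $O(n(4/5)^k)$.

Each deletion lowers $\nu$ by at most one. The remaining dimension is additive over components.

Suppose a dependency among the remaining rows contains a row of vertex $u$ of gadget $g$. For each private edge at $u$, this row has a hidden variable with that label. Only a row of the other endpoint of the edge can cancel it. Following the path, the dependency contains a row for each of the $d$ vertices of $g$.

Consequently, a remaining component contributes at most one. It does so only if it consists of rows $(t_u,g,u)$, $u=1,\dots,d$, whose sum vanishes on the hidden variables.

Fix such a connected tuple of potential rows. It is active with probability $\varepsilon^d$ if its marked vertices have distinct times, and with probability zero otherwise. In the first case, let $f$ be the number of indices $j$ for which the tuple is not a copy of $g$ under the permutations $(p_{c,j})_{c\in\mathcal L}$.

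For each such $j$, some edge $u\to v$ with label $c$ has $p_{c,j}(t_u)\ne t_v$. Since the labels of $g$ are distinct, the variable of the left port $(c,j)$ at time $t_u$ occurs in exactly one of the $d$ forms. It must therefore be revealed. Hence the sum vanishes with probability at most
$$(4/5)^f\le(1-f/k)+(4/5)^k,$$
where the inequality follows from convexity in $f$.

The sum of $1-f/k$ over these tuples is at most the average over $j$ of the number of copies, which is at most $n\beta(\mathcal G)$. Altogether,
$$\frac{E\nu}n\le\varepsilon^d\beta(\mathcal G)+O\big(k^d\varepsilon^{d+1}\big)+O\big(k^d(4/5)^k\big)=\varepsilon^d\big(\beta(\mathcal G)+O(1/k)\big). \tag{20}$$

The lemma follows from (18)–(20), with $\lambda=\varepsilon^d$ and $k$ large enough. ∎

## References

[1] T. Philosof and R. Zamir, "The rate loss of single-letter characterization: The 'dirty' multiple access channel," arXiv:0803.1120; journal version in *IEEE Trans. Inf. Theory*, vol. 55, pp. 2442–2454, 2009.

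[2] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, pp. 19–31, 1980.

[3] S. A. Jafar, "Capacity with causal and noncausal side information: A unified view," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[4] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, pp. 219–221, 1979.

[5] T. Philosof, R. Zamir, U. Erez, and A. Khisti, "Lattice strategies for the dirty multiple access channel," *IEEE Trans. Inf. Theory*, vol. 57, pp. 5006–5035, 2011.

[6] A. Padakandla and S. S. Pradhan, "Achievable rate region based on coset codes for multiple access channel with states," arXiv:1301.5655.

[7] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*. Academic Press, 1981.

[8] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

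[9] "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[10] "The uncomputability of quantum capacity," arXiv:2612.19998.

[11] W. T. Gowers, B. Green, F. Manners, and T. Tao, "On a conjecture of Marton," *Ann. of Math.*, vol. 201, 2025; arXiv:2311.05762.

[12] E. Abbe, C. Sandon, V. Shashkov, and M. Viazovska, "Polynomial Freiman-Ruzsa, Reed-Muller codes and Shannon capacity," arXiv:2411.13493.

[13] L. Bowen, M. Chapman, A. Lubotzky, and T. Vidick, "The Aldous–Lyons conjecture I: Subgroup tests," arXiv:2408.00110.

[14] L. Bowen, M. Chapman, and T. Vidick, "The Aldous–Lyons conjecture II: Undecidability," arXiv:2501.00173.

[15] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, "MIP* = RE," arXiv:2001.04383.

[16] M. Blum, M. Luby, and R. Rubinfeld, "Self-testing/correcting with applications to numerical problems," *J. Comput. Syst. Sci.*, vol. 47, 1993.

[17] M. Bellare, D. Coppersmith, J. Håstad, M. Kiwi, and M. Sudan, "Linearity testing in characteristic two," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

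[18] M. Bellare, O. Goldreich, and M. Sudan, "Free bits, PCPs, and nonapproximability: Towards tight results," *SIAM J. Comput.*, vol. 27, 1998.

[19] H.-T. Nguyen and S. Oum, "The average cut-rank of graphs," *European J. Combin.*, vol. 90, 2020.
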